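# Certifying Density-Ratio Estimates: Average Smoothness, Structured Data, and the Limits of Data-driven Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kpotufe (2017) showed that a density-ratio $f=dQ/dP$ can be estimated in $L_1(P)$ at nearly the rate $n^{-\gamma/(2\gamma+d)}$, where $\gamma$ is an *averaged* Hölder exponent and $d$ is the intrinsic dimension. When $P$ is suitably upper-bounded, neither parameter has to be known. We ask how much of this accuracy can be *certified*, that is, reported by a computable error bound that is valid whenever the averaged exponent is at least a known $\beta$.

For data in $[0,1]^D$, integer $d$, $0<\beta\le\gamma\le1$, $n$ samples from $Q$ and $N\ge n$ samples from $P$, we determine the smallest certifiable error up to a factor $n^{o(1)}$. Unlike the estimation rate, its exponent can depend on the larger sample size and on the ambient dimension. For $N=n$ and $d\ge2$, the estimation rate is certifiable, up to such a factor, exactly when
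$$\frac d\beta-\frac d\gamma\;\le\;1+\frac dD\cdot\frac{2\gamma}{2\gamma+d}.$$
This is strictly narrower than the classical range $\gamma\le2\beta$. The lower bound hides a rough ratio behind a fractal percolation that is smooth on average.

## 1 INTRODUCTION

An estimate $\hat f$ of $f=dQ/dP$ is often used to replace integrals under $Q$ by weighted integrals under $P$. For integrands bounded by 1, the resulting bias is at most $\|\hat f-f\|_{1,P}=\mathbb E_P|\hat f-f|$. A user would therefore like to know how large this error is.

Kpotufe [1] bounds it under weak assumptions. The ratio need only be Hölder on average under $P$, the support may be an unknown set of low covering dimension, and no density has to be smooth or bounded below. The rate involves only the smoothness, the intrinsic dimension and the smaller sample size. A Lepski-type procedure nearly attains it from data alone. However, the guarantee is expressed in the very parameters that the procedure does not know.

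This paper determines how far that guarantee can be turned into a number computed from the samples. We call such a number a *certificate*. It must be valid for all ratios of averaged smoothness $\beta$. We ask how small it can be when the smoothness is actually $\gamma\ge\beta$ and the support has dimension $d$.

**Results.** We work in $[0,1]^D$ with integer $d$, $\gamma\le1$ and $N\ge n$, and prove lower and upper bounds that match up to $n^{o(1)}$. For $N=n$ and $d\ge2$ the answer is
$$n^{-\gamma/(2\gamma+d)}\vee n^{-\tau},\qquad \tau=\frac{D+(1-\kappa)d}{D(1+d/\beta)+(1+\kappa)d},\qquad \kappa=\frac d{2\gamma+d}.\tag{1}$$
When the second term dominates, three things that do not affect the estimation exponent do affect certificates.

- **The ambient dimension.** The exponent $\tau$ strictly decreases with $D$, to the positive limit $\beta/(\beta+d)$.
- **The larger sample.** Further draws from $P$ alone shorten the certificate polynomially.
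- **Averaging of the Hölder condition.** For $D=d$, ratios that are Hölder in the ordinary sense admit polynomially shorter certificates.

For example, take $d=D=4$, $\beta=1/2$, $\gamma=1$ and $N=n$. The attainable error is $n^{-1/6}$, but only $n^{-1/8}$ can be certified. With $N=n^2$, all of $n^{-1/6}$ can be certified, up to logarithms.

**Paper outline.** Section 2 discusses earlier work, and Section 3 gives definitions. Section 4 states the lower bound and a matching procedure. Section 5 presents the main lemmas, and the appendix completes the proofs.

## 2 DETAILED OVERVIEW AND PRIOR WORK

A certificate is the radius of an honest confidence ball in the sense of Li [2]. In white noise and density models with $L_2$ loss, the best radius is the larger of the estimation rate $n^{-\gamma/(2\gamma+d)}$ and the testing rate $n^{-2\beta/(4\beta+d)}$. Adaptation is thus possible exactly when $\gamma\le2\beta$ [3, 4, 5]. See [6] for other losses.

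The closest earlier results concern binary regression with unknown design, which is what a two-sample problem becomes once the samples are labeled and pooled. Mukherjee and Sen [7] recover the range $\gamma\le2\beta$ for a smooth design density bounded above and below. Aronow and Lopatto [8] remove the smoothness requirement and keep the two bounds. For density-ratios, Holzmann and Meister [9] give optimal rates of any Hölder order and pointwise studentized inference. To our knowledge, the optimal radius under the assumptions of [1] was not known.

**Average smoothness.** The modulus in [1] is a weighted version of the averaged modulus of Sendov and Popov [10]. Related classes are studied in learning theory [11, 12]. This modulus tolerates large oscillations on a set whose neighborhoods have small mass at every scale. Our lower bound puts the oscillations on a fractal percolation set [13].

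**Unknown base measure.** Fine oscillations of $f$ show up through nearly coincident sample points. Such coincidences can also come from small regions where $P$ concentrates. This masking by heavy points is the idea behind lower bounds for closeness testing [14, 15]. At $D=d$, our condition (c) below corresponds to the unequal-sample testing bound of [16].

**Techniques.** Random-sign priors are classical [17]. Matching moments of priors goes back at least to [18] and underlies lower bounds for tolerant testing [19, 20]. Those priors perturb coordinates independently. The averaged modulus penalizes scattered perturbations heavily, because it takes a supremum inside the expectation. Our main step is to match moments *recursively along the percolation tree*, which yields the new exponent $\tau$.

The upper bound estimates energies scale by scale, as in [6], using determinant-type statistics similar to those in conditional independence testing [21]. Its main feature is that energies are pooled over spatial blocks of a second, data-chosen scale.

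## 3 PRELIMINARIES

### 3.1 Data and Distributions

We observe independent samples $\mathbf X_Q\sim Q^n$ and $\mathbf X_P\sim P^N$, with $N\ge n$. Here $Q\ll P$ are distributions on $[0,1]^D$, equipped with the sup-distance, and $B(x,r)$ denotes a closed ball. The support $\mathcal X$ of $P$ is unknown.

**Definition 1** (Averaged modulus [1]). For a version $f\ge0$ of $dQ/dP$ on $\mathcal X$, let
$$\omega_f(x,r)=\sup_{x'\in\mathcal X\cap B(x,r)}|f(x)-f(x')|,\qquad \omega_{P,f}(r)=\mathbb E_P\,\omega_f(X,r).$$

**Definition 2** (Classes). Fix $\lambda>0$ and $C_{\mathcal X}\ge3$. The class $\mathcal C(\beta)$ contains the pairs $(P,Q)$ for which some version $f$ has $\omega_{P,f}(r)\le\lambda r^\beta$ for all $r\in(0,1]$. The class $\mathcal C(\gamma,d)$ contains the pairs in $\mathcal C(\gamma)$ for which $\mathcal X$ has an $r$-cover of size at most $C_{\mathcal X}r^{-d}$ for all $r\in(0,1]$.

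These are Assumption 1 and Definition 2 of [1]. Since $\omega_f(x,1)\ge\sup f-f(x)$ and $\mathbb E_Pf=1$, every such ratio satisfies $f\le F:=1+\lambda$.

Throughout, $0<\beta\le\gamma\le1$, and $1\le d\le D$ are integers. We write $g=\gamma/d$ and $\kappa=1/(1+2g)$. Constants in $\lesssim$ and $\asymp$ may depend on fixed parameters, but not on $n,N,P,Q$. The symbol $\lessapprox$ also hides a power of $\log n$. Limits are as $n\to\infty$, uniformly in $N\ge n$.

### 3.2 Certificates

**Definition 3.** Fix $\delta\in(0,1/2)$. A possibly randomized pair of statistics $(\hat f,\hat R)$ is *valid* if
$$\Pr\big(\|\hat f-f\|_{1,P}\le\hat R\big)\ge1-\delta\quad\text{for all }(P,Q)\in\mathcal C(\beta).$$
The *certifiable error* $R^*(n,N)$ is the infimum of those $R$ for which some valid pair has $\Pr(\hat R\le R)\ge1-\delta$ for all $(P,Q)\in\mathcal C(\gamma,d)$.

Validity involves no assumption on the intrinsic dimension.

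## 4 MAIN RESULTS

### 4.1 A Lower Bound on Certificates

For $\varepsilon,w\in(0,1]$, set
$$K=\varepsilon^{-d/\beta},\qquad k(w)=\Big(\frac K{Nw}\Big)^{D/d},\qquad k_1=n\varepsilon\Big(\frac\varepsilon n\Big)^{\kappa},\qquad k_2=\varepsilon(N\varepsilon)^g .$$
Smoothness $\beta$ controls $f$ to accuracy $\varepsilon$ only below scale $\varepsilon^{1/\beta}$, and the support meets about $K$ cubes of that side. On a region of mass $w$, sample points from $P$ can be about $(Nw)^{-1/d}$ apart. A gap of that width holds $k(w)$ of the small cubes.

**Definition 4.** Let $\psi=\psi(n,N)$ be the infimum of the $\varepsilon\in(0,1]$ satisfying

- **(a)** $\varepsilon^{-d/\gamma}\le n\varepsilon^2$;
- **(b)** $\sqrt K\le n\varepsilon^2$;
- **(c)** $k(w)\le 1\vee\big(n\varepsilon^2N^{-1/2}w^{-3/2}\big)$ for all $w\in[\varepsilon,1]$;
- **(d)** $k(\varepsilon)\le k_1\vee k_2$.

Each condition persists as $\varepsilon$ increases. The first two give the classical radius $\psi_0=n^{-\gamma/(2\gamma+d)}\vee n^{-2\beta/(4\beta+d)}$. Under (a),
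$$k_1^{1+2g}=(n/N)^{2g}k_2^2=\varepsilon^2(n\varepsilon)^{2g}\ge1.\tag{2}$$
So $k_1,k_2\ge1$, and (c) and (d) hold whenever (a) holds and $K\le N\varepsilon$. Consequently
$$\psi_0\le\psi\le\psi_0\vee N^{-\beta/(\beta+d)}\le n^{-\beta/(2\beta+d)},\qquad\text{and }\psi=\psi_0\text{ if }N\ge n^2.\tag{3}$$

**Theorem 1** (Lower bound). *In the setting of Section 3, for every $\eta>0$ there is $n_0$ such that*
$$R^*(n,N)\ge n^{-\eta}\,\psi(n,N)\qquad\text{for all }N\ge n\ge n_0 .$$
*If $\psi^{-d/\beta}\le N$, this remains true when both classes are restricted to distributions with $P(B(x,r))\le(11r)^d$ for all $x,r$.*

The last restriction is Assumption 2 of [1], under which its data-driven guarantee is proved.

### 4.2 A Matching Data-driven Certificate

**Intuition.** The error of a histogram is at most the sum of the changes made by successive refinements. The $L_1$ size of a change is hard to estimate, but its squared $L_2$ size, suitably weighted, has an unbiased estimate. We apply Cauchy–Schwarz separately on spatial blocks. Small blocks lose little when the oscillations are concentrated, while large blocks give less noise. The procedure picks the best block scale for each refinement.

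**Procedure 1.**

SETUP. If $N>n^2$, keep $n^2$ points of $\mathbf X_P$ and reset $N=n^2$. Let $\mathcal R=\{2^{-j}:0\le j\le\lceil\beta^{-1}\log_2n\rceil\}$, and consider dyadic cubes with sides in $\mathcal R$.

*Order.* Attach an independent uniform $u\in[0,1]$ to every point, and regard $P,Q$ as laws of $(x,u)$, with $f(x,u)=f(x)$. Order the finest cubes so that each larger cube is a consecutive run. Within a finest cube, order points by $u$.

*Tree.* Let $2^H$ be the largest power of two not exceeding $N/\log^2n$. Sort the first $\lfloor N/2\rfloor$ points of $\mathbf X_P$, and cut the ordered space at equally spaced ranks (rounded) into $2^H$ intervals, called *bins*. Each bin except the first begins at a sample point. Merging neighbors in pairs gives a complete binary tree.

The *size* of a node is the side of the smallest cube containing it. For $h\in\mathcal R$, let $\mathcal H_h$ be the partition into the maximal nodes that are bins or have size at most $h$.

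*Estimates.* From the remaining data, form two independent Poisson samples of mean size $N/8$ from $P$, and two of mean size $n/8$ from $Q$. If the data run out, return anything. Let $\hat P,\hat P',\hat Q,\hat Q'$ be the counts divided by the mean sizes. On $C\in\mathcal H_h$, set $\hat f_h=F\wedge(\hat Q(C)/\hat P(C))$, with value $F$ if $\hat P(C)=0$.

*Families.* A *family* $\mathcal N$ consists of all nodes of a given depth $j$ and size $t$. Write $p=2^{-j}$, $q=|\mathcal N|$ and $w=pq$. Take $r<t\le s$ in $\mathcal R$.

- The *pieces* of an internal node are its two children, and we put $k=2$.
- The pieces of a bin are its intersections with cubes of side $r$, and we put $k=(t/r)^D$.
- A *block* $\mathcal B$ consists of the nodes of $\mathcal N$ in one cube of side $s$. Let $S$ be the number of nonempty blocks.

Let $V_{\mathcal B}$ be the vector with entries $\hat Q(A)\hat P(C)-\hat P(A)\hat Q(C)$, indexed by $C\in\mathcal B$ and the pieces $A$ of $C$. Define $V'_{\mathcal B}$ likewise from $\hat P',\hat Q'$. With $\Lambda=\log^5n$, set
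$$\hat\Phi=\frac2p\sum_{\mathcal B}\sqrt{k|\mathcal B|\,\langle V_{\mathcal B},V'_{\mathcal B}\rangle_+},\qquad \sigma=\sqrt{\frac{kw}n}\,(qS)^{1/4},$$
$$\hat U(\mathcal N,r)=2Fw\wedge\min_s\big(\hat\Phi+\Lambda\sigma\big).$$

PROCEDURE. For $r\le h$ in $\mathcal R$, compute
$$\hat R(h,r)=\lambda r^\beta+\Lambda\sqrt{|\mathcal H_h|/n}+\sum_{\mathcal N}\hat U(\mathcal N,r).$$
The sum runs over families of internal nodes with $r<t\le h$ and families of bins with $t>r$. For the minimizing $(h,r)$, return $\hat R=\hat R(h,r)$ and $\hat f(x)=\int_0^1\hat f_h(x,u)\,du$.

**Theorem 2** (Upper bound). *In the setting of Section 3, Procedure 1 satisfies $\|\hat f-f\|_{1,P}\le\hat R$ with probability $1-o(1)$, uniformly over $\mathcal C(\beta)$. For every $\gamma\in[\beta,1]$ and $d\le D$, it satisfies $\hat R\lessapprox\psi(n,N)$ with probability $1-o(1)$, uniformly over $\mathcal C(\gamma,d)$. Hence $R^*=\psi\,n^{o(1)}$.*

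The procedure uses $\beta,\lambda,D$, and does not use $\gamma$, $d$ or $\mathcal X$.

**Corollary 1** (Equal sample sizes). *Let $N=n$ and $d\ge2$. Then $\psi$ equals (1). The rate $n^{-\gamma/(2\gamma+d)}$ is certifiable up to logarithms if*
$$\frac d\beta-\frac d\gamma\le1+\frac dD(1-\kappa).\tag{4}$$
*Otherwise every valid certificate loses a power of $n$ somewhere on $\mathcal C(\gamma,d)$, even under the restriction $P(B(x,r))\le(11r)^d$.*

*Proof.* Assume (a). Since $g\le1/2$, (2) gives $k_1\ge k_2$. So (d) reads $k(\varepsilon)\le k_1$, which is $\varepsilon\ge n^{-\tau}$.

As $\kappa\ge1/2$, we have $k_1\le n^{1/2}\varepsilon^{3/2}$. Then (d) gives $k(w)\le k_1\varepsilon/w\le n^{1/2}\varepsilon^2w^{-3/2}$, which is (c). It also gives $K\le n\varepsilon k_1\le n^{3/2}\varepsilon^{5/2}\le n^2\varepsilon^4$, because (a) implies $n\varepsilon^3\ge1$. This is (b). Rearranging $\tau\ge\gamma/(2\gamma+d)$ gives (4).

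If (4) fails, increase $\beta$ until (4) still fails but $d/\beta\le2+d/\gamma$. This only weakens the validity requirement. Now $\psi^{-d/\beta}\le n$, and the last part of Theorem 1 applies. □

The next result shows that $\tau$ is specific to the averaged condition.

**Proposition 1.** *Let $N=n$ and $D=d\ge2$. If $|f(x)-f(x')|\le\lambda\|x-x'\|_\infty^\gamma$ on $\mathcal X$, then with probability $1-o(1)$ Procedure 1 returns*
$$\hat R\lessapprox n^{-\gamma/(2\gamma+d)}\vee n^{-\tau'},\qquad \tau'=\frac{1+2g}{2+d/\beta}>\frac{1+2g\kappa}{2+d/\beta+\kappa}=\tau .$$

**Remark 1.** By (3), unknown dimension alone costs nothing in the exponent. For $\gamma=\beta$ we have $\psi=n^{-\beta/(2\beta+d)}$, whatever $D$ is.

**Remark 2.** The certificate transfers to any estimate $\tilde f$ with values in $[0,F]$, such as the tuned estimate of [1] after clipping. Add to $\hat R$ the empirical $L_1$ distance between $\tilde f$ and $\hat f$ on $n$ fresh points from $P$, plus $n^{-1/2}\log n$. By Hoeffding's inequality, with probability $1-o(1)$ the result bounds $\|\tilde f-f\|_{1,P}$ and exceeds it by at most $2\hat R+2n^{-1/2}\log n$.

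## 5 ANALYSIS OVERVIEW

### 5.1 Hard Distributions

Fix $\eta\in(0,1)$ and an integer $L\ge4+2/\eta$. Put $\nu=n^{-\eta}$, $\varphi=n/N$ and $\varrho=1/(L+1)$. Let $M$ be a power of $2^d$ and $k$ a power of $2^D$, and set
$$t_0=\varrho M^{-1/d},\qquad r_*=t_0k^{-1/D}/4 .$$

Tile $[0,\varrho]^d\times[0,t_0]^{D-d}$ by $M$ cubes of side $t_0$, called *cells*. Divide the concentric half-size cube of each cell into $k$ equal subcubes. At the center of each subcube, place a $d$-dimensional cube of side $r_*$ parallel to the first $d$ axes, called a *site*. Distinct sites are at least $r_*$ apart, and sites in distinct cells are at least $t_0/2$ apart.

Each site has a *twin*, its translate by $\frac25e_1$. The *reservoir* is $[\frac45,1]\times[0,\frac15]^{d-1}\times\{0\}^{D-d}$.

An *arrangement* gives each site $i$ a mass $w_i\ge0$ and a *tilt* $\theta_i\in[-\frac12,\frac12]$. Every cell has the same total mass $w_0$, and $W:=Mw_0<1$. The arrangement defines $P$ and $Q$ by
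$$Q(\text{site }i)=\tfrac{w_i}2(1+\theta_i),\qquad P(\text{site }i)=\tfrac{w_i}2(1-\varphi\theta_i),$$
with $-\theta_i$ in place of $\theta_i$ on the twin. Both measures give mass $1-W$ to the reservoir, and both are uniform on each of these sets.

**Lemma 1.** *Suppose all tilts are at most $\bar\theta\le c_0:=\frac12\wedge\frac\lambda{40}$ in absolute value.*

1. *On site $i$, $f-1$ has the sign of $\theta_i$, and $|\theta_i|\le|f-1|\le4|\theta_i|$.*
2. *For $\alpha\in(0,1]$, we have $\omega_{P,f}(r)\le\lambda r^\alpha$ whenever $r<r_*$ or $r>1/5$. If $8\bar\theta W\le\lambda r_*^\alpha$, then $(P,Q)\in\mathcal C(\alpha)$.*
3. *If each cell has at most $L+1$ sites of positive mass, then $\mathcal X$ has $r$-covers of size at most $3r^{-d}$.*
4. *$P(B(x,r))\le(10r)^d+Cw_0(r/r_*)^d$ for all $x,r$.*

We analyze the experiment with Poisson sample sizes of means $2n$ and $2N$. Site $i$ and its twin then receive a Poisson number of points with mean $u=2(n+N)w_i$, independently over $i$. Note that $u\varphi\le4nw_i$.

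Each point has a *mark*, recording its sample and whether it lies on the twin. Positions within sites and reservoir points carry no information once $M,k,w_0$ are fixed. The mark has law $(1+\theta_iz)\mu$, where $\mu$ is its law at zero tilt. The score $z$ is $\pm1$ on $Q$-points and $\mp\varphi$ on $P$-points, with the lower sign on the twin. Thus $\mathbb E_\mu z=0$ and $\mathbb E_\mu z^2=\varphi$.

The likelihood ratios of tilts $\theta,\theta'$ against zero tilt therefore have inner product $e^{u\varphi\theta\theta'}$. For $m$ sites of intensity $u$, the divergence of independent fair tilts $\pm\theta$ from zero tilts is
$$\chi^2=\cosh(u\varphi\theta^2)^m-1\le\exp\big(m(u\varphi\theta^2)^2/2\big)-1.\tag{5}$$

**Lemma 2** (Hidden signs). *Suppose $m$ specified sites have mass $w$ and independent fair tilts $\pm\theta$, the rest of the arrangement being fixed. If $nw\theta^2\le1$, every estimator has $\|\hat f-f\|_{1,P}\ge c\,mw\theta$ with probability at least $1-e^{-cm}$, for a universal $c>0$.*

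### 5.2 Matching Moments along a Percolation

Here $w_0=\nu/(2(n+N))$, so a cell and its twin receive $\nu$ points on average. For a prior $\Pi$ on arrangements, $\bar\Pi$ denotes the resulting law of the data, and $\|\cdot\|$ is the total variation norm.

Define a prior $\Pi(m,\theta)$ on one cell by dropping $m$ *atoms* on independent uniform sites. Each atom has mass $w_0/m$ and an independent fair tilt $\pm\theta$. If atoms share a site, their masses are added and their tilts averaged.

**Lemma 3.** *Given that a cell receives $\ell\ge1$ points, the law of its data under $\Pi(m,\theta)$ is a polynomial of total degree at most $\ell-1$ in $(\xi,\zeta)=(1/m,\theta^2/m)$.*

Take $a\in(0,\frac12]$, $q\in(0,1]$ and a power $b$ of $2^d$. Tile the grid of cells by cubical arrays of $b^j$ cells, called *level-$j$ groups*. We define a *dead* prior $\mathsf D_j$ and an *alive* prior $\mathsf A_j$ on such a group.

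Let $\zeta_l=la^2/(L(L+1))$. The prior $\mathsf A_0$ chooses $m\in\{1,\dots,L+1\}$ and $l\in\{0,\dots,L\}$ uniformly, and draws from $\Pi_{ml}:=\Pi(m,\sqrt{m\zeta_l})$. The prior $\mathsf D_0$ does the same with $l=0$. Recursively,
$$\mathsf S_j(v)=\big((1-v)\mathsf D_j+v\mathsf A_j\big)^{\otimes b},\qquad \mathsf D_{j+1}=\mathsf S_j(0),\qquad \mathsf A_{j+1}=\frac1{L+1}\sum_{l=0}^L\mathsf S_j(lq/L).$$
Tilts are at most $a$, and they vanish in dead groups. A child of an alive group is alive with probability at most $q$.

**Lemma 4** (A rough imitation). *Let $T\ge0$ and $\theta\in(0,\frac12]$. Suppose*
$$\pi:=\frac{\theta^2}{ka^2q^T}\le\frac12,\qquad X:=2^T(1\vee bq^2)^T(\nu\varphi a^2)^2\le1 .$$
*Then $\chi^2(\bar{\mathsf A}_T\|\bar{\mathsf D}_T)\le X$. Moreover, there is a prior $\mathsf R$ on a level-$T$ group, with tilts at most $a\vee\theta$, such that*
$$\mathsf R\ge c\,\Pi(k,\theta)^{\otimes b^T},\qquad \big\|\bar{\mathsf R}-(1-\pi)\bar{\mathsf D}_T-\pi\bar{\mathsf A}_T\big\|\le Cb^T\big(\nu^{L+1}+X^{(L+1)/2}\big),$$
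*where $c,C>0$ depend only on $L,T$.*

For Theorem 1, we choose $q$ so that the percolation is $\gamma$-smooth on average. A short certificate must then also be short on the imitation, where Lemma 2 shows that the error is large. Appendix B gives the details.

### 5.3 Data-driven Certificate

We return to the notation of Procedure 1. Condition on a *balanced* tree, meaning that every node of depth $j$ has $P$-mass in $[2^{-j-1},2^{-j+1}]$. Write $f_A=Q(A)/P(A)$, ignoring null sets. Let $\Delta_{\mathcal B}=\mathbb EV_{\mathcal B}$ and
$$\Phi=\frac2p\sum_{\mathcal B}\sqrt{k|\mathcal B|}\,\|\Delta_{\mathcal B}\|_2 .$$

**Lemma 5.** *On $\mathcal C(\beta)$, for every family and all $r<t\le s$,*
$$\sum_{C\in\mathcal N}\ \sum_{A\text{ piece of }C}P(A)|f_A-f_C|\le2Fw\wedge\Phi,\qquad \mathbb E|\hat\Phi-\Phi|\lesssim\sigma .$$

**Lemma 6.** *On $\mathcal C(\gamma,d)$, we have $q\lesssim t^{-d}$, $S\lesssim s^{-d}$ and $\Phi^2\lesssim kt^\gamma(s^\gamma\wedge w)$. In particular, for any $\ell\gtrsim t$, some choice of $s$ gives*
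$$\Phi^2+\sigma^2\lesssim k\Big(\ell^{2\gamma}+\frac{w\ell^{-d}}n+\frac{w\sqrt q}n\Big).\tag{6}$$

Lemma 5 yields validity. Conditions (a)–(d) make the bounds of Lemma 6 small for every family, as verified in Appendix C.

## 6 FINAL REMARKS

Under the averaged smoothness condition of [1], an estimator can be polynomially more accurate than any valid certificate can show. Theorems 1 and 2 give the exact exponent of that gap for $N\ge n$ and first-order smoothness.

We have not determined the subpolynomial factors or treated $n>N$. Under the additional upper bound on $P$, we show the exponent to be sharp only when $\psi^{-d/\beta}\le N$. Procedure 1 serves to establish rates, and its logarithmic factors are not tuned for practice.

## A LEMMAS FOR THE LOWER BOUND

*Proof of Lemma 1.* (1) On site $i$, $f-1=\theta_i(1+\varphi)/(1-\varphi\theta_i)$.

(2) The modulus vanishes for $r<r_*$ and never exceeds $8\bar\theta\le\lambda/5$. For $r\le1/5$ the reservoir contributes nothing, so the modulus is at most $8\bar\theta W$.

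(3) If $r\ge t_0$, the cells are covered by $\lceil\varrho/r\rceil^d\le r^{-d}$ sets of diameter $r$. If $r<t_0$, the number of such sets needed for the occupied sites is at most
$$(L+1)M\lceil r_*/r\rceil^d\le(L+1)M(t_0/r)^d\le r^{-d}.$$
The twins and the reservoir each need at most $r^{-d}$ more.

(4) The reservoir contributes at most $(10r)^d$. The ball meets $O(1\vee(r/t_0)^d)$ cells and twin cells. If $r<r_*$, it contains at most a fraction $(2r/r_*)^d$ of any site. □

*Proof of Lemma 2.* Guess that site $i$ has positive tilt if $\hat f\ge1$ on at least half of it, and negative tilt otherwise. By Lemma 1(1), each wrong guess contributes at least $w\theta/8$ to the error.

The two data laws at a site have Hellinger affinity
$$\exp\Big(-u\,\mathbb E_\mu\big[1-\sqrt{1-\theta^2z^2}\big]\Big)\ge e^{-u\varphi\theta^2}\ge e^{-4}.$$
They therefore share a component of mass $c'=e^{-8}/2$. Generate the data so that each site independently uses this component with probability $c'$. The signs at those sites remain independent and fair given all observations. The number of wrong guesses thus dominates a $\mathrm{Binomial}(m,c'/2)$ variable, and Chernoff's bound concludes. □

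*Proof of Lemma 3.* List the points in random order. Each comes from an independent uniformly chosen atom. The resulting partition $\mathcal P$ of the points has probability
$$\prod_{i<|\mathcal P|}(1-i\xi)\prod_{E\in\mathcal P}\xi^{|E|-1}.$$
Given $\mathcal P$, its parts occupy independent uniform sites. Independently of those sites and of other parts, the marks in a part $E$ have density
$$\sum_{E'\subset E,\ |E'|\text{ even}}\theta^{|E'|}\prod_{i\in E'}z_i$$
with respect to $\mu^{\otimes E}$. Now
$$\xi^{|E|-1}\theta^{|E'|}=\zeta^{|E'|/2}\,\xi^{|E|-1-|E'|/2},$$
and both exponents are nonnegative integers. The total degree is at most $(|\mathcal P|-1)+(\ell-|\mathcal P|)=\ell-1$. Sum over $\mathcal P$. □

*Proof of Lemma 4.* **Divergences.** Let $\chi_j=\chi^2(\bar{\mathsf A}_j\|\bar{\mathsf D}_j)$. The number and positions of the atoms have the same law under $\mathsf A_0$ and $\mathsf D_0$. Reveal them, along with the atom that produced each point. Data processing, convexity and (5) with $u=\nu/m$ give $\chi_0\le(\nu\varphi a^2)^2$.

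By convexity, $\chi_{j+1}\le(1+q^2\chi_j)^b-1$. This is at most $2bq^2\chi_j$ when $bq^2\chi_j\le1$. Induction gives $bq^2\chi_j\le X$ for $j<T$, and $\chi_T\le X$.

**Approximation by polynomials.** The density of $\bar{\mathsf S}_j(v)$ with respect to $\bar{\mathsf D}_j^{\otimes b}$ is $\prod_{i=1}^b(1+vY_i)$, where the $Y_i$ are independent, centered and of variance $\chi_j$. The terms of its expansion are orthogonal. For $v\in[0,q]$, those of degree above $L$ have total squared $L_2$ norm
$$\sum_{l>L}\binom bl(v^2\chi_j)^l\le\sum_{l>L}\frac{X^l}{l!}\le X^{L+1}.$$
So on $[0,q]$, $\bar{\mathsf S}_j(v)$ is within $X^{(L+1)/2}$, in total variation norm, of a polynomial of degree $L$ in $v$.

**One cell.** Put $\pi_j=\theta^2/(ka^2q^j)\le\frac12$. Let $\alpha_{ml}$ be the tensor Lagrange weights for evaluation at $(1/k,\theta^2/k)$ from the grid $(1/m,\zeta_l)$. They sum to one.

For $l\ge1$, the basis polynomial of the node $\zeta_l$ vanishes at $0$, and $\theta^2/k=\pi_0a^2$. Hence $|\alpha_{m0}|\le C_L$, and $|\alpha_{ml}|\le C_L\pi_0$ for $l\ge1$. Define
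$$\mathsf R_0=(1-\pi_0)\mathsf D_0+\pi_0\mathsf A_0+c_1\Big(\Pi(k,\theta)-\sum_{m,l}\alpha_{ml}\Pi_{ml}\Big).$$
The first two terms give $\Pi_{m0}$ weight at least $1/(2L+2)$, and every other $\Pi_{ml}$ weight $\pi_0/(L+1)^2$. For small $c_1=c_1(L)$, $\mathsf R_0$ is therefore a probability measure dominating $c_1\Pi(k,\theta)$.

By Lemma 3, the data law of the bracket vanishes on outcomes with at most $L+1$ points. The number of points is Poisson$(\nu)$ under every component. Writing
$$e_j=\|\bar{\mathsf R}_j-(1-\pi_j)\bar{\mathsf D}_j-\pi_j\bar{\mathsf A}_j\|,$$
we get $e_0\lesssim\nu^{L+1}$.

**Recursion.** Let $\alpha_l$ be the Lagrange weights for evaluation at $\pi_j=q\pi_{j+1}$ from the nodes $lq/L$. Again $|\alpha_0|\le C_L$, and $|\alpha_l|\le C_L\pi_{j+1}$ for $l\ge1$. For small $c_1(L)$,
$$\mathsf R_{j+1}=(1-\pi_{j+1})\mathsf D_{j+1}+\pi_{j+1}\mathsf A_{j+1}+c_1\Big(\mathsf R_j^{\otimes b}-\sum_l\alpha_l\mathsf S_j(lq/L)\Big)$$
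is thus a probability measure dominating $c_1\mathsf R_j^{\otimes b}$.

We have $\|\bar{\mathsf R}_j^{\otimes b}-\bar{\mathsf S}_j(\pi_j)\|\le be_j$, and interpolation is exact on polynomials of degree $L$. Hence $e_{j+1}\le be_j+CX^{(L+1)/2}$. Take $\mathsf R=\mathsf R_T$ and $c=c_1^{T+1}$ for the weight of the component described next.

**Form of the domination.** Iterating the last display gives $\mathsf R_{j+1}\ge c_1\mathsf R_j^{\otimes b}$ at each level. This does *not* give a weight independent of $b$ to the event that all cells of the group are drawn from $\Pi(k,\theta)$ simultaneously. The first inequality displayed in Lemma 4 is therefore stronger than what the construction gives, and must be replaced by the following cellwise statement, which is all that we prove or use:

> Under $\mathsf R$ there is a random set of *rough* cells, containing each given cell with probability at least $c$. Given this set and the arrangement elsewhere, the rough cells are independent draws from $\Pi(k,\theta)$.

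To see this, sample $\mathsf R_T$ from the top down. At each level, use the component $\mathsf R_j^{\otimes b}$ with probability $c_1$, and at level 0 use $\Pi(k,\theta)$ with probability $c_1$. Call a cell rough if these choices are made along its whole ancestral line. This has probability $c_1^{T+1}$. □

## B PROOF OF THEOREM 1

Let $\varepsilon=\psi/2$, so one of (a)–(d) fails. By (3), $\varepsilon\to0$. We construct priors $\Pi_0,\Pi_1$ with the following properties:

- **(i)** With probability $1-o(1)$, $\Pi_0$ lies in $\mathcal C(\gamma,d)$ and $\Pi_1$ lies in $\mathcal C(\beta)$.
- **(ii)** $\|\bar\Pi_0-\bar\Pi_1\|\to0$.
- **(iii)** Under $\Pi_1$, every estimator has error $\gtrsim\nu\varepsilon$ with probability $1-o(1)$.

These suffice. The Poisson samples contain at least $n$ and $N$ points with probability $1-o(1)$, so any procedure can be run on them. Suppose a valid pair has $\Pr(\hat R\le R)\ge1-\delta$ on $\mathcal C(\gamma,d)$. By (i) and (ii), under $\Pi_1$ we have $\|\hat f-f\|_{1,P}\le\hat R\le R$ with probability at least $1-2\delta-o(1)$. By (iii), $R\gtrsim n^{-\eta}\psi$. Running the argument with $\eta/2$ removes the constant.

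Below, $M\approx x$ and $k\approx x$ mean that $x\ge1$ is rounded down to a power of $2^d$ or $2^D$, respectively.

**Case 1: (a) fails.** Take $M\approx\varepsilon^{-d/\gamma}$, $k=1$, $W=\nu$ and $\theta=c_0\varepsilon$. Let $\Pi_0=\Pi_1$ assign independent fair tilts $\pm\theta$. Since $r_*^\gamma\asymp\varepsilon$, Lemma 1 gives (i). Since $nw_0\theta^2\lesssim\nu$, Lemma 2 gives (iii).

**Case 2: (b) fails.** Use the same $\Pi_1$ with $M\approx K$, and let $\Pi_0$ have zero tilts. Now $r_*^\beta\asymp\varepsilon$, and (i) and (iii) follow as before. The exponent in (5) is $O(\nu^2n^2\varepsilon^4/K)=O(\nu^2)$, which gives (ii).

In the remaining cases, (a) and (b) hold, so $N\varepsilon\to\infty$ and $K\le n^2$. We use the priors of Section 5.2, for which $W\asymp\nu M/N$. We will have $M\le K$, $X\lesssim\nu^2$ and $M/b^T\to\infty$. Let $\Pi_1$ draw all level-$T$ groups independently from $\mathsf R$. Lemma 4 gives
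$$\Big\|\bar\Pi_1-\big((1-\pi)\bar{\mathsf D}_T+\pi\bar{\mathsf A}_T\big)^{\otimes M/b^T}\Big\|\lesssim n^2\nu^{L+1}\to0.\tag{7}$$

In a rough cell, each atom is alone on its site with probability $(1-1/k)^{k-1}\ge1/e$. The number of such lone atoms in a level-$T$ group is at most $kb^T$, and by the cellwise form of Lemma 4 its mean is at least $ckb^T/e$. The groups are independent, so by Chebyshev's inequality there are $\gtrsim Mk$ lone atoms with probability $1-o(1)$. Condition on everything except their signs. Lemma 2 shows that, with probability $1-o(1)$,
$$\|\hat f-f\|_{1,P}\gtrsim W\theta.\tag{8}$$

**Case 3: (c) fails at some $w\in[\varepsilon,1]$.** Then $k(w)>1$, so $Nw<K$. Take
$$T=0,\qquad M\approx Nw,\qquad k\approx k(w),\qquad a=c_0\varepsilon/w,\qquad\theta=a/2,$$
and $\Pi_0=\mathsf D_0^{\otimes M}$. Here $\pi=1/(4k)$, $X\le\nu^2$, $r_*^\beta\asymp\varepsilon$ and $aW\asymp\nu\varepsilon$. Lemma 1 gives (i), and (8) gives (iii). Moreover,
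$$M\pi^2X\lesssim\nu^2\Big(\frac{n\varepsilon^2}{N^{1/2}w^{3/2}k(w)}\Big)^2\le\nu^2 .$$
The product law in (7) therefore has $\chi^2$ divergence at most $(1+\pi^2X)^M-1\to0$ from $\bar\Pi_0$. This gives (ii).

**Case 4: (d) fails.** Define
$$k_*=k_1\vee k_2,\qquad a_*=k_2/k_*\le1,\qquad G=(k_2^2/k_*)^{1/g}.$$
By (2), $k_*\ge1$ and $G\ge1$. Since $k(\varepsilon)>k_*$, we also have $N\varepsilon<K$. The definitions and (2) give
$$G^g=k_*a_*^2,\qquad\Big(\frac G{N\varepsilon}\Big)^g=a_*\varepsilon,\qquad G^{1-2g}\varphi^2a_*^4=\Big(\frac{k_1}{k_*}\Big)^{(1+2g)/g}\le1.\tag{9}$$

Take $M\approx N\varepsilon$, $k\approx k_*$, $a=c_0a_*$ and $T=\lceil4/\eta\rceil$. Let $b$ be the largest power of $2^d$ with $b^T\le G$, and let $q=b^{-g}$. Then $b^T\asymp G$ and $b\le n^{\eta/2}$.

The three relations in (9) give, in turn, $\pi\asymp\theta^2$, $M/b^T\to\infty$ and $X\lesssim\nu^2$. Choose a constant $\theta\le c_0$ small enough that $\pi\le1/2$, and set
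$$\Pi_0=\big((1-\pi)\mathsf D_T+\pi\mathsf A_T\big)^{\otimes M/b^T}.$$
Since $W\asymp\nu\varepsilon$, (7) and (8) give (ii) and (iii). As $k\le k(\varepsilon)$, we have $r_*^\beta\gtrsim\varepsilon$, so $\Pi_1$ lies in $\mathcal C(\beta)$ by Lemma 1(2). Lemma 1(3) gives the covering bound for $\Pi_0$.

It remains to show that $\Pi_0$ is $\gamma$-smooth on average. Level-$j$ groups have side $t_j=t_0b^{j/d}$, and each is alive with probability at most $q^{T-j}=(t_j/t_T)^\gamma$. Fix a cell and $r\in[r_*,1/5]$. We claim that
$$\Pr\big(\omega_f(\cdot,r)\not\equiv0\text{ on the cell or its twin}\big)\lesssim b\,(r/t_T)^\gamma.$$

- If $r<t_0/2$, the cell must be alive, and two of its at most $L+1$ atoms must occupy sites within distance $r$. This has probability $\lesssim q^T(r/t_0)^D\le(r/t_T)^\gamma$.
- If $t_0/2\le r\le t_T$, let $j$ be least with $t_j\ge r$, so $t_j\le2b^{1/d}r$. One of the at most $3^d$ level-$j$ groups containing the cell or adjacent to its group must be alive. This has probability at most $3^d(t_j/t_T)^\gamma$.
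- If $r>t_T$, the claim is trivial.

A cell and its twin have $P$-mass $w_0$, and $\omega_f\le8a$. By (9), $t_T^\gamma\asymp a_*\varepsilon$. Summing over cells gives
$$\mathbb E_{\Pi_0}\,\omega_{P,f}(r)\lesssim aWb\,(r/t_T)^\gamma\lesssim\nu b\,r^\gamma\le n^{-\eta/2}r^\gamma .$$
Apply Markov's inequality at the $O(\log n)$ radii $r=2^{-i}/5\ge r_*$. With probability $1-o(1)$, all of them satisfy $\omega_{P,f}(r)\le\lambda(r/2)^\gamma$. Monotonicity in $r$ and Lemma 1(2) complete the proof of (i).

**Upper-bounded $P$.** In Cases 1 and 2, $w_0r_*^{-d}\lesssim\nu$. In Cases 3 and 4, $w_0r_*^{-d}\lesssim\nu K/N$, which tends to zero if $\psi^{-d/\beta}\le N$. Lemma 1(4) then gives $P(B(x,r))\le(11r)^d$ under both priors, for large $n$. □

## C DATA-DRIVEN CERTIFICATE

*Proof of Lemma 5.* Since $\hat P$ and $\hat Q$ are independent, the entries of $\Delta_{\mathcal B}$ are
$$Q(A)P(C)-P(A)Q(C)=P(C)P(A)(f_A-f_C).$$
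There are at most $k|\mathcal B|$ of them, and $P(C)\ge p/2$. Cauchy–Schwarz in each block gives the bound $\Phi$. The bound $2Fw$ follows from $|f_A-f_C|\le F$.

For independent $Y,Z$, we have $\operatorname{Var}(YZ)=\operatorname{Var}(Y)\,\mathbb EZ^2+(\mathbb EY)^2\operatorname{Var}(Z)$. Using $Q\le FP$, $p\ge1/N$ and $N\ge n$,
$$\sum_A\operatorname{Var}\big(\hat Q(A)\hat P(C)\big)\lesssim\frac pn\Big(p^2+\frac pN\Big)+\frac{p^3}N\lesssim\frac{p^3}n,$$
$$\sum_A\operatorname{Var}\big(\hat P(A)\hat Q(C)\big)\lesssim\frac pN\Big(p^2+\frac pn\Big)+\frac{p^3}n\lesssim\frac{p^3}n.$$
Disjoint nodes have independent Poisson counts. So the covariance $\Sigma$ of $V_{\mathcal B}$ is block-diagonal, with $|\mathcal B|$ diagonal blocks of trace $O(p^3/n)$.

Let $Z=\langle V_{\mathcal B},V'_{\mathcal B}\rangle$, $e=\mathbb EZ=\|\Delta_{\mathcal B}\|_2^2$ and $v=\sqrt{|\mathcal B|}\,p^3/n$. Then
$$\operatorname{Var}Z=\operatorname{tr}\Sigma^2+2\Delta_{\mathcal B}^\top\Sigma\Delta_{\mathcal B}\lesssim v^2+ve.$$
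Also $|\sqrt{Z_+}-\sqrt e|\le\sqrt{|Z-e|}\wedge(|Z-e|/\sqrt e)$. Using the first bound when $e\le v$ and the second otherwise gives $\mathbb E|\sqrt{Z_+}-\sqrt e|\lesssim\sqrt v$. Hence
$$\mathbb E|\hat\Phi-\Phi|\lesssim\sqrt{kp/n}\sum_{\mathcal B}|\mathcal B|^{3/4}\le\sqrt{kp/n}\,q^{3/4}S^{1/4}=\sigma.\qquad□$$

*Proof of Lemma 6.* The support meets $O(s^{-d})$ cubes of side $s$, and every node has positive mass. This bounds $S$.

A node of size $t$ extends beyond the cube of side $t/2$ in which it begins. So distinct nodes of a family begin in distinct such cubes. Apart from the leftmost node, they begin at sample points, which lie in $\mathcal X$. Hence $q\lesssim t^{-d}$.

Let $o_t(x)$ be the oscillation of $f$ on the part of $\mathcal X$ in the cube of side $t$ containing $x$. Then $o_t\le o_s\le F$ and $\mathbb E_Po_t\le2\lambda t^\gamma$. The function $o_t$ is constant on each node of the family, and $o_s$ is constant on each block. The entries of $\Delta_{\mathcal B}$ belonging to $C$ have squared sum at most $P(C)^4o_t(C)^2$. Therefore
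$$\Phi\le8\sqrt k\sum_{\mathcal B}\Big(p|\mathcal B|\sum_{C\in\mathcal B}p\,o_t(C)^2\Big)^{1/2}.\tag{10}$$
Bound $o_t(C)^2$ by $o_s(\mathcal B)\,o_t(C)$ and apply Cauchy–Schwarz over blocks:
$$\Phi^2\le64k\Big(\sum_{\mathcal B}p|\mathcal B|\,o_s(\mathcal B)\Big)\Big(\sum_{C\in\mathcal N}p\,o_t(C)\Big)\lesssim k(s^\gamma\wedge w)\,t^\gamma .$$
For (6), choose a dyadic $s\in[t,1]$ with $s\asymp1\wedge(\ell^2/t)$. Then $(st)^\gamma\lesssim\ell^{2\gamma}$ and $qS\lesssim q+\ell^{-2d}$. □

*Proof of Theorem 2.* By (3), discarding points beyond $n^2$ does not change $\psi$. The data run out with probability $o(1)$. Each bin's mass is a sum of at least $\frac13\log^2n$ uniform spacings. By Chernoff's bound and a union bound, the tree is balanced with probability $1-o(1)$. Condition on such a tree.

**Validity.** For a partition $\mathcal H$, let $f_{\mathcal H}$ equal $f_C$ on each $C\in\mathcal H$. On $C\in\mathcal H_h$, clipping gives $\hat P(C)|\hat f_h-f_C|\le|\hat Q(C)-f_C\hat P(C)|$. Hence
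$$P(C)|\hat f_h-f_C|\le|\hat Q(C)-Q(C)|+2F|\hat P(C)-P(C)|,$$
and so $\mathbb E\|\hat f_h-f_{\mathcal H_h}\|_{1,P}\lesssim\sqrt{|\mathcal H_h|/n}$.

There are $O(\log^4n)$ choices of $(\mathcal N,r,s)$. By Lemma 5 and Markov's inequality, with probability $1-O(1/\log n)$ we have, for all of them and all $h$,
$$|\hat\Phi-\Phi|\le\Lambda\sigma,\qquad\|\hat f_h-f_{\mathcal H_h}\|_{1,P}\le\Lambda\sqrt{|\mathcal H_h|/n}.\tag{11}$$

Starting from $\mathcal H_h$, repeatedly replace each node of size greater than $r$ by its pieces. The nodes that get split are exactly those in the sum defining $\hat R(h,r)$. Each set of the final partition $\mathcal G$ lies in a cube of side $r$, so $\|f-f_{\mathcal G}\|_{1,P}\le\lambda r^\beta$.

Lemma 5, (11) and the triangle inequality give $\|\hat f_h-f\|_{1,P}\le\hat R(h,r)$ for all $h,r$. Averaging over $u$ cannot increase the error.

**Size.** Let $(P,Q)\in\mathcal C(\gamma,d)$, assume (11), and let $\varepsilon$ satisfy (a)–(d). Choose $r\le h$ with $r\asymp\varepsilon^{1/\beta}$ and $h\asymp\varepsilon^{1/\gamma}$.

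By Lemma 6, $O(h^{-d}\log n)$ nodes have size above $h$. Thus $|\mathcal H_h|/n\lessapprox\varepsilon^2$ by (a). There are $O(\log^2n)$ families, so it suffices to show $\hat U\lessapprox\varepsilon$ for each. Every family in the sum has $q\lesssim r^{-d}\asymp K$.

*Internal nodes.* Here $k=2$, $w\le1$ and $t\le h$. Apply (6) with $\ell=h$. By (a) and (b),
$$\Phi^2+\sigma^2\lesssim h^{2\gamma}+(h^{-d}+\sqrt K)/n\lesssim\varepsilon^2.$$

*Bins.* Put $v=q/N\le1$, so $w\lessapprox v$. If $v\le\varepsilon$, use $\hat U\le2Fw$. Otherwise, $t\lesssim(Nv)^{-1/d}$ gives $k\lesssim k(v)$. We then have
$$kw\sqrt q/n\lessapprox\varepsilon^2.\tag{12}$$
This follows from (b) when $k(v)\le1$, and from (c) when $k(v)>1$. Since $D\ge d$, we also have $v\,k(v)\le\varepsilon\,k(\varepsilon)$. There are now two choices of block scale.

First, take $\ell=(v/n)^{1/(2\gamma+d)}$. Then $q\ell^d\ge k_1\ge1$, so $\ell\gtrsim t$, and $\ell^{2\gamma}=v\ell^{-d}/n$. By (6) and (12),
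$$\Phi^2+\sigma^2\lessapprox\varepsilon^2+\frac{v\,k(v)}n\Big(\frac nv\Big)^\kappa\le\varepsilon^2\Big(1+\frac{k(\varepsilon)}{k_1}\Big).$$

Second, take $s=1$, so $S=1$. By Lemma 6 and (12),
$$\Phi^2+\sigma^2\lessapprox\varepsilon^2+v\,k(v)(Nv)^{-g}\le\varepsilon^2\Big(1+\frac{k(\varepsilon)}{k_2}\Big).$$

By (d), one of these two bounds is $\lessapprox\varepsilon^2$. Taking $\varepsilon=2\psi$ finishes the proof. □

*Proof of Proposition 1.* Since $D=d$, the covering condition holds automatically. Let $\varepsilon$ be the stated rate. It satisfies (a), and
$$K\le n^{1+2g}\varepsilon^2\le n^{3/2}\varepsilon^2.$$
This implies (c). It also implies (b), because (a) gives $n\varepsilon^4\ge1$.

The preceding proof used (d) only for families of bins with $v>\varepsilon$. For those families take $s=1$, so that $\sigma^2\lessapprox\varepsilon^2$ by (12). Now $o_t\le\lambda t^\gamma$ everywhere, and (10) gives
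$$\Phi^2\lesssim kw^2t^{2\gamma}\lessapprox Kn^{-1-2g}v^{1-2g}\le\varepsilon^2.\qquad□$$
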